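# Depth in place of elongated filters: sharp denoising exponents of narrow wavelet networks and U-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical near-minimax denoisers of images with regular edges average the noise with elongated filters. Convolutional networks appear to do as well with square filters and pointwise non-linearities. We determine how many layers this replacement takes.

We consider piecewise $\mathbf C^\alpha$ images with $\mathbf C^\alpha$ edges and junctions, for $1<\alpha\le2$, in Gaussian white noise of variance $\sigma^2$. Each layer computes a transform with smooth, localised, isotropically dilated filters, and then applies an arbitrary Lipschitz map at each pixel. The numbers of channels and filters, and the logarithm of the Lipschitz constant, are polylogarithmic in $1/\sigma$. We prove that the best maximum mean-squared error at a fixed depth $L$ is $\sigma^{e_L}$, up to logarithmic factors, where
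$$
e_L=\frac{2\alpha}{\alpha+1}-\frac{\alpha-1}{\alpha+1}\Big(\frac{\alpha}{2\alpha+1}\Big)^{L-1}.
$$
A stack of $R$ U-Nets of polylogarithmic size has the exponent $e_{R+1}$. No fixed depth and no fixed stack of this size is therefore minimax, whatever its weights. The least depth which gives the minimax rate, up to logarithmic factors, is asymptotic to $\log\log(1/\sigma)/\log(2+1/\alpha)$.

## 1 Introduction

To locate an edge in a noisy image, one must average pixels along the edge without averaging across it. Wedgelets, curvelets and bandlets [6, 4, 7] do so with long and thin vectors. For $\mathbf C^\alpha$ edges, this principle leads to the minimax error $\sigma^{2\alpha/(\alpha+1)}$, up to logarithmic factors. Section 2 recalls the model and the earlier results.

Convolutional networks contain no such vectors, yet their measured errors follow the minimax slope [15]. Cuvelle-Magar and Mallat [5] asked how square filters can take advantage of edge regularity. They studied a two-layer scattering transform, and conjectured that the minimiser of a scattering energy is minimax for $1\le\alpha\le2$. They also observed that a U-Net remains much more accurate. Their work raises a quantitative question: what is the smallest error that a cascade of $L$ wavelet transforms and pointwise non-linearities can achieve?

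Section 3 answers it for networks of polylogarithmic size with smooth localised filters. The optimal error exponents satisfy
$$
e_1=1,\qquad e_{L+1}=\frac{\alpha}{2\alpha+1}\,(2+e_L). \tag{1}
$$
For $\mathbf C^2$ edges, they are as follows.

| Wavelet layers $L$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Stacked U-Nets $R$ | – | 1 | 2 | 3 | $\to\infty$ |
| Exponent | $1$ | $6/5$ | $32/25$ | $164/125$ | $4/3$ |

The first exponent is that of wavelet thresholding, and the limit is the minimax exponent. Each layer strictly improves the rate.

The mechanism is a feedback from coarse to fine scales. Once an edge is roughly located, a non-linearity can switch off the pixels which are far from it. A square filter then acts as an elongated one, which locates the edge better and allows a narrower selection. The main result, Theorem 3.3, shows that no choice of weights makes this process converge faster.

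The results are asymptotic, and they concern what an architecture can compute rather than how it is trained. They do not decide the conjecture of [5], which is about an exact minimiser. They do constrain iterative algorithms which approximate it, as explained in Section 3.3.

## 2 Denoising images with regular edges

This section defines the estimation problem and reviews the closest results.

### 2.1 Image model and minimax error

Images are periodic on $[0,1]^2$. Let $\mathbf V\subset\mathbf L^2$ be the space of functions which are constant on pixels of side $\varepsilon=2^{j_m}$. Its dimension is $d=\varepsilon^{-2}$. We assume that $\sigma^\lambda\le\varepsilon\le\sigma^2$ for a fixed $\lambda>2$, so that the discretisation error is negligible. We observe
$$
g=P_{\mathbf V}f+\sigma W,
$$
where $W$ is a standard Gaussian vector of $\mathbf V$. A pixel is identified with its centre.

The following definition is a quantitative form of the model of [5]. We fix $1<\alpha\le2$ and $M\ge10$.

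**Definition 2.1.** A function $f$ with $|f|\le1$ belongs to $\Lambda^\alpha$ if there are an edge set $\Gamma$ and a set $J$ of at most $M$ junctions such that:

1. $\Gamma$ is a union of at most $M$ graphs of $M$-Lipschitz functions over closed intervals of length at most $1$, each in its own orthonormal coordinates.
2. On every disc of radius at most $1/2$ which avoids $\Gamma$, $\nabla f$ is bounded by $M$ and is $(\alpha-1)$-Hölder with constant $M$.
3. For $p\in\Gamma$ and $\rho=\min(1,\operatorname{dist}(p,J))/M$, the set $\Gamma$ coincides in the disc $D(p,\rho)$ with a graph $y=\gamma(x)$, $|x|\le\rho$, in orthonormal coordinates centred at $p$. Here $\gamma(0)=\gamma'(0)=0$ and $\gamma'$ is $(\alpha-1)$-Hölder with constant $M$.

The contrast may vary along an edge, and may vanish. The maximum error of an estimator is
$$
\mathcal R(\hat f)=\sup_{f\in\Lambda^\alpha}\mathbb E\|\hat f(g)-f\|^2 .
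$$
The minimax exponent for this type of model is $e_\infty=2\alpha/(\alpha+1)$ [16].

### 2.2 Elongated filters, networks and adaptive measurements

**Geometric estimators.** The estimators built on [4, 6, 7] use a number of orientations which grows like a power of $1/\sigma$. Arias-Castro and Donoho [2] showed that two median filters at different scales have a better rate than one. This is an early example of a gain obtained by composing isotropic non-linear filters.

**Networks.** A scattering transform [18] alternates wavelet transforms and moduli. The networks of [10] insert learned operators across channels, and the model of Section 3 follows this idea. Minimax results such as [12] concern a different object: a network which takes a position as input and is fitted to the observations. Depth separation theorems [8, 22] concern the approximation of specially constructed functions. We do not know of an earlier determination of a denoising exponent as a function of depth.

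**Adaptivity and communication.** Indyk, Price and Woodruff [13] locate a large coordinate of a vector in $O(\log\log n)$ rounds, by repeatedly shrinking the set on which they measure. Our upper bound applies this principle to a curve.

Barnes, Han and Özgür [3] bound the Fisher information of a quantised sample by writing its score as a conditional expectation. Our lower bound starts from that identity. It also borrows the idea of round elimination [20]; see [1] for the effect of interaction on estimation. Two further difficulties arise here. The score of an edge displacement has a variance which diverges with the resolution, and neighbouring receptive fields overlap.

## 3 Denoising with narrow multiscale networks

Section 3.1 defines the two architectures, Section 3.2 gives their optimal errors, and Section 3.3 draws the consequences.

### 3.1 Wavelet networks and U-Nets

A single parameter $B\ge|j_m|$, called the *size*, bounds all resources other than depth. We use real filters such that, for every multi-index $\beta$,
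$$
|\partial^\beta\psi(u)|\le B^{1+|\beta|}\,(|\beta|!)^2\,e^{-\sqrt{|u|}/B}. \tag{2}
$$
With a constant $B$, this holds for Gaussians, for the real and imaginary parts of Morlet wavelets, and for compactly supported functions of Gevrey order 2. No vanishing moment is required. We write $\psi_t(u)=t^{-2}\psi(u/t)$. Lipschitz constants refer to supremum norms.

**Definition 3.1.** A *wavelet network* of depth $L$ and size $B$ has at most $B$ filters $\psi^k$ satisfying (2). It starts from $z^0=g$ and computes, at each pixel $u$,
$$
z^\ell(u)=\Phi^\ell_u\Big(z^{\ell-1}(u),\ \big(z^{\ell-1}*\psi^k_{2^j}(u)\big)_{j_m\le j\le0,\ k}\Big),\qquad 1\le\ell\le L .
$$
Each $z^\ell$ has at most $B$ channels in $\mathbf V$, with values in $[-1,1]$. The $\Phi_u^\ell$ are arbitrary $2^B$-Lipschitz maps. The estimator is one channel of $z^L$.

The pointwise maps may mix all scales and channels, and may depend on the position and on $\sigma$. They may themselves be deep networks. Depth only counts the spatial convolutions applied in sequence.

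The second definition describes encoder-decoders with skip connections [21].

**Definition 3.2.** A *stack of $R$ U-Nets* of size $B$ has activations $a_j^i$ and $b_j^i$, for $1\le i\le R$ and $j_m\le j\le0$. They are indexed by the dyadic squares of side $2^j$ and take values in $[-1,1]^B$. With $b^0_{j_m}=b^i_1=0$, the stack computes

- $a^i_{j_m}$ from $g$ and $b^{i-1}_{j_m}$;
- $a^i_j$ from $a^i_{j-1}$, for $j>j_m$;
- $b^i_j$ from $a^i_j$ and $b^i_{j+1}$.

Each value at level $j$ is an arbitrary $2^B$-Lipschitz function of these inputs within a distance $B2^j$. The estimator is one channel of $b^R_{j_m}$.

### 3.2 Optimal error at each depth

Let $e_L$ be defined by (1). Solving the recursion gives
$$
e_\infty-e_L=\frac{\alpha-1}{\alpha+1}\Big(2+\frac1\alpha\Big)^{1-L}. \tag{3}
$$

**Theorem 3.3 (lower bound).** There is an absolute constant $C$ such that, for $\sigma$ small enough, every wavelet network of depth $L$ and size $B$ satisfies
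$$
\mathcal R(\hat f)\ge(2^LB)^{-C}\,\sigma^{e_L}.
$$
For $L\ge2$, the same bound holds for every stack of $L-1$ U-Nets of size $B$.

**Theorem 3.4 (upper bound).** There is a constant $C$, depending only on $\alpha$, $M$ and $\lambda$, such that the following holds for $\sigma$ small enough and every $L\ge1$. Some wavelet network of depth $L$ and size at most $|\log\sigma|^C$ satisfies
$$
\mathcal R(\hat f)\le C\big(\sigma\sqrt{|\log\sigma|}\big)^{e_L}.
$$
It uses four fixed compactly supported filters. For $L\ge2$, some stack of $L-1$ U-Nets of size at most $|\log\sigma|^C$ satisfies the same bound.

The proofs are in Appendices B and C. The next two paragraphs explain them informally.

**Each layer narrows a strip.** Suppose that an edge of unit contrast is known to lie in a strip of width $\Delta$. The integral of $g$ over a length $r$ of this strip gives the mean position of the edge, with a standard deviation of order $\sigma\sqrt{\Delta/r}$. Over this length, the edge differs from a line by $r^\alpha$. Balancing the two errors gives a new width $\Delta'$ with
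$$
(\Delta')^{2+1/\alpha}=\sigma^2\Delta .
$$
One wavelet transform gives $\Delta=\sigma$, and (1) follows.

**Nothing narrows it faster.** A square of side slightly below $\sigma$ contains too little signal to locate an edge by itself. In each layer, it influences distant pixels through only a few numbers. These numbers can be sensitive to a small displacement of the edge at one position, but not at all the positions which are still plausible. Their average sensitivity is inversely proportional to the uncertainty left by the previous layers. This gives the same recursion.

### 3.3 Consequences for minimax and scattering estimators

**Corollary 3.5.** Fix a large enough constant $c$. Let $L(\sigma)$ be the least depth of a wavelet network of size $|\log\sigma|^c$ such that $\mathcal R(\hat f)\le|\log\sigma|^c\sigma^{2\alpha/(\alpha+1)}$. Then
$$
L(\sigma)=(1+o(1))\,\frac{\log\log(1/\sigma)}{\log(2+1/\alpha)} .
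$$
The same formula gives the least number of stacked U-Nets of this size. At a fixed depth, this error requires a size which grows like a power of $1/\sigma$.

*Proof.* By Theorem 3.4, it suffices that $(e_\infty-e_L)|\log\sigma|\le1$. By (3), this gives the upper bound on $L(\sigma)$, and shows that $2^{L(\sigma)}$ is polylogarithmic. Theorem 3.3 then implies $(e_\infty-e_{L(\sigma)})|\log\sigma|=O(\log|\log\sigma|)$, which gives the lower bound. For fixed $L$, it implies $(2^LB)^C\ge\sigma^{-(e_\infty-e_L)}|\log\sigma|^{-c}$. ∎

**Unknown regularity.** If $\alpha$ is only known to lie in $[\alpha_0,2]$ with $\alpha_0>1$, one more wavelet layer gives the bound of Theorem 3.4 for all these $\alpha$ simultaneously (Appendix C.5).

**Scattering coefficients of higher order.** Suppose that $\hat f(u)$ is a $2^B$-Lipschitz function of the values at $u$ of at most $B$ scattering paths. Each path alternates moduli with at most $B$ convolutions satisfying (2), and starts from $g$ clipped to $[-2^B,2^B]$. Theorem 3.3 then holds with $L=2$ (Appendix B.1). At polylogarithmic size, raising the scattering order thus never improves on the exponent $3\alpha/(2\alpha+1)$. Further progress requires combining coarse-scale results with fine-scale data before filtering again.

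**Variational scattering estimators.** Gradient descent on a scattering energy provides such a feedback. With filters satisfying (2), a smoothed modulus and clipped iterates, one gradient step consists of two forward and two adjoint wavelet transforms. At polylogarithmic size, Corollary 3.5 shows that at least a constant times $\log\log(1/\sigma)$ steps, started from $g$, are needed to reach the minimax rate. This holds for all weights of the energy.

**Numerical slopes.** The U-Net experiments of [5] use $128^2$ pixels. At this resolution, a power of $1/\sigma$ cannot be told apart from a power of $|\log\sigma|$ in the number of channels, so they do not contradict Theorem 3.3. The theorem shows that the minimax slope cannot persist as $\sigma\to0$, unless the size grows polynomially or the number of passes grows. We have not determined the exact trade-off between a polynomial size and the depth.

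## Appendix A. Filters

A filter satisfying (2) sees an image only through a few local moments.

**Lemma A.1.** Let $\psi$ satisfy (2) with $B$ large, and fix any grid of squares of side $B^{-6}$. There is a function $\tilde\psi$, supported in $D(0,2B^{10})$ and polynomial of degree less than $B^4$ on each square, such that $\|\psi-\tilde\psi\|_1\le2^{-B^3}$. Moreover $\|\psi\|_1\le CB^5$.

*Proof.* Integrating (2) gives the bound on $\|\psi\|_1$, and shows that the mass of $|\psi|$ outside $D(0,B^{10})$ is at most $CB^5e^{-B^4/2}$. On each square which meets this disc, take the Taylor polynomial of degree $n-1$ at the centre, with $n=B^4$. The remainder is at most $B^{1+n}\,n!\,B^{-6n}\le B^{1-n}$, over a total area $O(B^{20})$. ∎

**The four filters of the upper bound.** Let $\phi$ be a radial function of Gevrey order 2 with integral 1. We take it positive on the open unit disc, zero outside, and constant on $D(0,1/2)$. Let $q$ be its one-dimensional marginal. The first three filters are $\phi$, $\partial_1\phi$ and $\partial_2\phi$.

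Let $k$ be an even function of Gevrey order 2, supported in $[-4,4]$, equal to 1 on $[-1,1]$, with integral zero. The fourth filter is defined by $\hat\psi(\omega)=\hat k(|\omega|)$. It is radial, its marginals equal $k$, and it is supported in the closed disc of radius 4 by the Paley–Wiener theorem. Since $|\hat k(\omega)|\le Ce^{-c\sqrt{|\omega|}}$, it satisfies (2) with a constant $B$.

If $s(u)=n\cdot(u-p)$ with $|n|=1$, then
$$
\mathbf 1_{s>0}*(\nabla\phi)_t=q(s/t)\,n,\qquad\text{and}\qquad \mathbf 1_{s>0}*\psi_t=s/t\quad\text{where }|s|\le t. \tag{4}
$$

## Appendix B. Proof of Theorem 3.3

We first replace the network by a communication protocol between small squares. We then draw an edge at random, with one level of detail for each round. An induction shows that the details of level $\ell$ are still unresolved after round $\ell$. In this appendix, $c$ and $C$ are absolute constants.

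### B.1 From networks to protocols

Put $X=g/\sigma$. Divide the torus into dyadic squares of side $w$, called *cells*. Let $Q^*$ and $Q^{**}$ be the $3\times3$ and $5\times5$ blocks of cells centred on a cell $Q$. We write $X_N$ for the restriction of $X$ to a set $N$ of cells.

A *polynomial piece* is a function $P_{\mathbf V}(h\mathbf 1_S)$, where $S$ is a dyadic square made of pixels and $h$ is a polynomial of degree at most $K$ in each variable. A space is *$K$-simple* if it is contained in the span of the polynomial pieces on at most $K$ squares.

A *protocol* with $L$ rounds and complexity $K$ is given by $K$-simple spaces $E_Q$ and $F_Q$ for each cell $Q$, and by measurable rules. The functions of $E_Q$ are supported in $Q$, and $F_Q\subset E:=\bigoplus_{Q'}E_{Q'}$. It runs as follows.

- After round 1, a board contains $T_1=P_EX$. The cell $Q$ knows only $X_{Q^*}$ and $P_{F_Q}X$.
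- In round $\ell\ge2$, every cell writes $K$ bits computed from what it knows. They are appended to $T_{\ell-1}$ to form $T_\ell$. Every cell then learns $T_\ell$.
- After round $L$, each cell $Q$ outputs an estimate of $f$ on $Q$ from what it knows.

**Lemma B.1.** Let $B\ge2^L$ be a large power of two, with $w':=wB^{-18}\ge\varepsilon$. Let $\hat f$ be a wavelet network of depth $L$, or a stack of $L-1$ U-Nets, of size $B$. There is a protocol with $L$ rounds and complexity $K=B^{50}$ whose output $\tilde f$ satisfies $\mathbb E\|\tilde f-\hat f\|^2\le2^{-B^2}$ whenever $|f|\le1$.

*Proof.* Consider a wavelet network. By Lemma A.1, replace each function $\psi^k_t(u-\cdot)$ by a piecewise polynomial on the dyadic squares of side $tB^{-6}$. Call a scale $t$ *fine* if $t\le wB^{-12}$, and *coarse* otherwise. A fine convolution has a range of at most $3w/B^2$. A succession of at most $B$ of them, evaluated in $Q$, therefore stays inside $Q^*$.

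Let $E_Q$ be spanned by the pieces of degree less than $B^4$ on the $B^{36}$ squares of side $w'$ in $Q$. Every modified coarse convolution of $z\in\mathbf V$ is a linear function of $P_Ez$.

Let $F_Q$ be spanned by the pieces used in the coarse convolutions at the pixels of $Q$. They involve at most $4B^{36}$ squares per scale, so $F_Q$ is a $K$-simple subspace of $E$. After round 1, the cell $Q$ can compute the modified $z^1$ on $Q$.

In round $\ell\ge2$, it writes the coordinates of $P_{E_Q}z^{\ell-1}$ in an orthonormal basis, to a precision $2^{-2B^3}$. This takes fewer than $K$ bits. The board then gives all coarse convolutions of $z^{\ell-1}$, with an additional error below $2^{-B^3}$. By induction, the modified $z^\ell(u)$ is a function of $T_\ell$ and of $g$ within a distance $3\ell w/B^2$ of $u$. These rules thus define a protocol.

Each convolution is perturbed by at most $2^{1-B^3}\max(1,\|g\|_\infty)$. Each layer multiplies errors by at most $C2^BB^5$. Since $L\le\log_2B$ and $\mathbb E\|g\|_\infty^2\le2^{4B+1}$, the error bound follows.

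For a stack of U-Nets, take $E=0$. In round $i+1$, each cell writes its encoder activations $a^i_j$ at the level $2^j=w'$, to a precision $2^{-B^3}$. All activations of pass $i$ at this level or above are computed from the board. The finer ones are computed from the board and from $g$ within a distance $CLBw'\le w$. At most $4BL$ maps are composed, so the output error is at most $L\,2^{4B^2L-B^3}\le2^{-B^2}$. ∎

For the scattering paths of Section 3.3, two rounds suffice, with $E=0$. Before its first coarse convolution, a path is computed locally. The moments of the input of this convolution are written in round 2, and the rest of the path is a function of the board. All values and amplification factors are below $2^{B^2}$, so the same precision is enough.

### B.2 Three estimates

The first estimate says that polynomial pieces are weakly sensitive to the displacement of a curve.

**Lemma B.2.** Let $v\in\mathbf V$ satisfy $|\langle v,h\rangle|\le\sigma^{-1}\int_0^1|h(x,\gamma(x))|\,dx$ for some function $\gamma$ and all $h\in\mathbf V$. If $F$ is spanned by the polynomial pieces on $n$ disjoint squares, then $\|P_Fv\|^2\le CnK^4/\sigma^2$.

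*Proof.* On $N$ equispaced points, a polynomial $h$ of degree at most $K$ satisfies $\max h^2\le CK^2N^{-1}\sum h^2$. This is clear if $N\le16K^2$. Otherwise, Markov's inequality shows that $|h|$ exceeds half its supremum on a subinterval of relative length $1/(4K^2)$, which contains at least $N/(8K^2)$ of the points.

The pixel values of a piece $h$ on a square of side $t$ are those of a polynomial. Applying the inequality in each variable gives $\|h\|_\infty\le CK^2\|h\|/t$. Hence $|\langle v,h\rangle|\le CK^2\|h\|/\sigma$. The spaces attached to disjoint squares are orthogonal, which concludes the proof. ∎

A family of $n$ dyadic squares which may overlap is refined by a partition of the torus into at most $1+3n|j_m|$ dyadic squares. We shall apply Lemma B.2 to such partitions.

The second estimate is the central one. It bounds the total sensitivity of an event along a path of means whose derivatives satisfy a Bessel inequality.

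**Lemma B.3.** Let $W$ have the standard Gaussian law $\mu$ on a Euclidean space. Let $p\ge2$ and $\mu(A)\ge e^{-p}$. Let $m(s)$ and $v(s)$ be bounded measurable vector functions on a bounded interval, such that
$$
\|m(s)\|\le p^{-1/2},\qquad\Big\|\int a(s)v(s)\,ds\Big\|\le\beta\|a\|_{\mathbf L^2}\quad\text{for all }a\in\mathbf L^2 .
$$
Then $S(s)=\mathbb E\big[\langle v(s),W\rangle\mid m(s)+W\in A\big]$ satisfies $\int S(s)^2ds\le Cp\beta^2$.

*Proof.* Let $\ell_m(x)=\exp(\langle m,x\rangle-\|m\|^2/2)$, and let $\partial_v\ell_m$ be its derivative with respect to $m$ in the direction $v$. Then
$$
S=\frac{\mathbb E_\mu[\partial_v\ell_m\mid A]}{\mathbb E_\mu[\ell_m\mid A]}.
$$
Hölder's inequality gives $|\mathbb E_\mu[Y\mid A]|\le e\|Y\|_{\mathbf L^p(\mu)}$ for every $Y$. By Jensen's inequality, the denominator is therefore at least $\exp(-e\sqrt p\,\|m\|-\|m\|^2/2)\ge c$.

For the numerator, we use the Wiener chaos expansion $\ell_m=\sum_kI_k(m^{\otimes k})/k!$. Gaussian hypercontractivity [14, Chapter 5] gives $\|I_k(U)\|_{\mathbf L^p}\le p^{k/2}\sqrt{k!}\,\|U\|$ for every tensor $U$ of order $k$. We have
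$$
\int a\,\partial_v\ell_m\,ds=\sum_{k\ge1}\frac{I_k(U_k)}{(k-1)!},\qquad U_k=\int a(s)\,v(s)\otimes m(s)^{\otimes(k-1)}\,ds .
$$
Expand $m(s)^{\otimes(k-1)}$ in an orthonormal basis, and apply the Bessel inequality to each coordinate. This gives $\|U_k\|\le\beta p^{-(k-1)/2}\|a\|_{\mathbf L^2}$. The series thus has an $\mathbf L^p$ norm of at most $C\beta\sqrt p\,\|a\|_{\mathbf L^2}$.

By Hölder's inequality and duality in $a$, the numerator has an $\mathbf L^2(ds)$ norm of at most $C\beta\sqrt p$. ∎

The third estimate allows us to average over a parameter about which a statistic has little Fisher information.

**Lemma B.4.** Let $X=m(\theta)+W$, where $W$ is standard Gaussian and independent of $\theta$. Suppose that a coordinate $\theta_I$ is uniform on $[0,\delta]$ and independent of the others, and that $m$ is Lipschitz in $\theta_I$. Put $\xi=\langle\partial m/\partial\theta_I,W\rangle$. If a statistic $O$ of $X$ satisfies
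$$
\mathbb E\big[\mathbb E(\xi\mid\theta,O)^2\big]\le\delta^{-2}, \tag{5}
$$
then for every function $H\ge0$,
$$
\mathbb E\,H(\theta,O)\le\frac2\delta\,\sup\int_0^\delta H(\theta,o)\,d\theta_I .
$$
The supremum is over $o$ and the other coordinates of $\theta$.

*Proof.* Fix the other coordinates. Let $q_s$ be the density of $O$ when $\theta_I=s$, relative to its law when $X=W$. By Fubini's theorem, it is absolutely continuous in $s$, with $\partial_sq_s=q_s\,\mathbb E(\xi\mid\theta,O)$. Thus
$$
\sup_sq_s(o)\le\frac1\delta\int_0^\delta q_s(o)\,ds+\int_0^\delta|\partial_sq_s(o)|\,ds .
$$
Integrate the right side over $o$ and the other coordinates. The result is $1+\delta\,\mathbb E|\mathbb E(\xi\mid\theta,O)|\le2$. The lemma follows by bounding $q_s(o)$ by this supremum in the integral which defines $\mathbb EH$. ∎

### B.3 A random edge with one scale per round

Let $K\ge\max(16^L,|j_m|)$. This number is large when $\sigma$ is small. Write $[x]_2$ for the largest power of two which is at most $x$. Define
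$$
w=[\sigma K^{-2}]_2,\qquad\delta_\ell=K^{-7}\sigma^{e_\ell},\qquad\rho_\ell=4^{-\ell}[\sigma^{e_\ell/\alpha}]_2 ,
$$
and assume that $w\ge\varepsilon$. Since $e_\ell$ increases and $e_\ell\le\alpha$, we have $\rho_{\ell+1}\le\rho_\ell/4$ and $\rho_L\ge4w$. Recursion (1) gives
$$
\delta_\ell^2\,\rho_\ell\le K^{-7}\sigma^2\delta_{\ell-1}. \tag{6}
$$

Level 1 has a single interval $I$, the whole circle. It is its own *plateau*, and $\varphi_I=1$. For $2\le\ell\le L$, the intervals of level $\ell$ are the dyadic intervals of length $\rho_\ell$ contained in a plateau of level $\ell-1$. The plateau of such an interval $I$ is its middle half. The function $\varphi_I$ is a fixed smooth bump rescaled to $I$, with values in $[0,1]$, supported in $I$ and equal to 1 on the plateau.

Draw independent amplitudes $\theta_I$, uniform on $[0,\delta_\ell]$ at level $\ell$, and set
$$
\gamma_\theta=\frac12+\sum_I\theta_I\varphi_I,\qquad f_\theta(x,y)=\mathbf 1_{1/4<y<\gamma_\theta(x)} .
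$$
Since $\sum_\ell\delta_\ell\rho_\ell^{-\alpha}\le CK^{-6}$, we have $f_\theta\in\Lambda^\alpha$. Since $\sum_\ell\delta_\ell<w$, the random edge stays in a single row of cells.

Let $m=P_{\mathbf V}f_\theta/\sigma$. Its restriction to a cell satisfies $\|m_Q\|\le w/\sigma\le K^{-2}$. The derivative $v=\partial m/\partial\theta_I$ is given by
$$
\langle v,h\rangle=\sigma^{-1}\int\varphi_I(x)\,h(x,\gamma_\theta(x))\,dx,\qquad h\in\mathbf V. \tag{7}
$$
For a set $N$ of cells, let $\mathbb P_N$ be the law of $(\theta,X)$ when the signal is erased on $N$, so that $X=m\mathbf 1_{N^c}+W$. The true law is $\mathbb P_\emptyset$. Erasing a few cells changes it very little, but makes their data independent of $\theta$.

**Proposition B.5.** Consider a protocol of complexity $K$. Let $I$ have level $\ell$, and let $N$ contain at most $25(L-\ell+1)$ cells. Under $\mathbb P_N$, condition (5) holds with $\delta=\delta_\ell$ for the following statistics:

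- if $\ell=1$, $O=(X_N,P_FX)$, where $F$ is a sum of at most nine spaces $F_Q$;
- if $\ell\ge2$, $O=(X_N,T_\ell)$.

*Proof.* The score is $\xi=\langle v\mathbf 1_{N^c},W\rangle$. We argue by induction on $\ell$.

**First level.** Refine the cells of $N$ and the squares which define $F$ into a partition with at most $CK^2$ squares. Let $F'$ be spanned by the polynomial pieces on the squares of this partition outside $N$. Then $O$ is a function of $(X_N,P_{F'}X)$. By Lemma B.2, the left side of (5) is at most
$$
\|P_{F'}v\|^2\le CK^6/\sigma^2\le\delta_1^{-2}.
$$

**Splitting the score.** Let $\ell\ge2$. Only the cells $Q\notin N$ of the edge row which lie over $I$ contribute to $\xi$. There are at most $\rho_\ell/w$ of them. A superscript $\perp$ denotes the projection on the orthogonal complement of $E_Q$ among the functions of $\mathbf V$ supported in $Q$. We write
$$
\xi=\sum_Q\langle P_{E_Q}v,W\rangle+\sum_Q\xi_Q,\qquad\xi_Q=\langle v_Q^\perp,W\rangle .
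$$
Lemma B.2, applied to a refining partition, gives $\|P_{E_Q}v\|^2\le CK^6/\sigma^2$.

Let $A_Q$ be the set of vectors which can replace $X_Q^\perp$ without changing $T_\ell$. Such a replacement does not change $P_EX$, and it is seen directly only by the nine cells of $Q^*$. By induction on the rounds, a vector belongs to $A_Q$ exactly when it preserves the messages of these nine cells, each computed with the actual earlier board. This has three consequences.

(a) The set $A_Q$ is determined by $X_{Q^{**}}$ and $T_{\ell-1}$. If $\ell=2$, it is determined by $X_{Q^{**}}$ and $P_FX$, with $F=\sum_{Q'\subset Q^*}F_{Q'}$.

(b) When all the data except $X_Q^\perp$ are fixed, $A_Q$ is the class of $X_Q^\perp$ in a fixed partition with at most $2^{9KL}$ classes.

(c) Colour the contributing cells by their column index modulo 4. No block $Q'^*$ contains two cells of the same colour. The simultaneous replacements in one colour class $\mathcal C$ which preserve $T_\ell$ therefore form the product set $\prod_{Q\in\mathcal C}A_Q$.

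Fix $\mathcal C$, and condition on $\theta$, $T_\ell$ and the data outside $\mathcal C$. By (c), the vectors $X_Q^\perp$, $Q\in\mathcal C$, are conditionally independent. Each is a Gaussian vector with mean $m_Q^\perp$, conditioned to lie in $A_Q$. Let $S_Q$ be the conditional mean of $\xi_Q$. It is the quantity $S$ of Lemma B.3, for $m_Q^\perp$, $v_Q^\perp$ and $A_Q$.

For distinct cells of $\mathcal C$, conditional independence gives $\mathbb E_N[S_QS_{Q'}]=\mathbb E_N[\xi_Q\xi_{Q'}]=0$. This conditioning is finer than conditioning on $(\theta,O)$. Jensen's inequality, applied to each colour, yields
$$
\mathbb E_N\big[\mathbb E_N(\xi\mid\theta,O)^2\big]\le5\sum_Q\big(CK^6/\sigma^2+\mathbb E_NS_Q^2\big). \tag{8}
$$

**Erasing the signal near one cell.** Fix $Q$, and put $N'=N\cup Q^{**}$ and $p=K^3$. Let $D=d\mathbb P_N/d\mathbb P_{N'}$. Under $\mathbb P_N$ and given $\theta$, $\log D$ is Gaussian, with variance at most $25K^{-4}$ and mean equal to half its variance. Hence $\mathbb P_N(D>e)\le e^{-cK^4}$.

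Under $\mathbb P_{N'}$, the vector $X_Q^\perp$ has the standard Gaussian law $\mu$ and is independent of the other data. By (b),
$$
\mathbb P_{N'}\big(\mu(A_Q)<e^{-p}\big)\le2^{9KL}e^{-p}.
$$
The event where $D>e$ or $\mu(A_Q)<e^{-p}$ thus has $\mathbb P_N$-probability at most $e^{-p/2}$.

By (7), $\|v_Q\|\le w/(\sigma\varepsilon)\le2^K$, so $\mathbb E_NS_Q^4\le\mathbb E_N\xi_Q^4\le3\cdot2^{4K}$. By the Cauchy–Schwarz inequality, this event contributes at most 1 to $\mathbb E_NS_Q^2$. Regarding $S_Q$ as a fixed function of $(\theta,A_Q)$, we obtain
$$
\mathbb E_NS_Q^2\le1+e\,\mathbb E_{N'}H,\qquad H=S_Q^2\,\mathbf 1_{\mu(A_Q)\ge e^{-p}} .
$$

**Averaging over the previous level.** Let $I^-$ be the interval of level $\ell-1$ whose plateau contains $I$. Over $I$, varying $s=\theta_{I^-}$ translates the edge vertically, so that $\gamma_\theta=\gamma_0+s$. By (7), for $h$ supported in $Q$ and $a\in\mathbf L^2[0,\delta_{\ell-1}]$,
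$$
\Big|\int a(s)\langle v(s),h\rangle\,ds\Big|=\frac1\sigma\Big|\iint\varphi_I(x)\,a(y-\gamma_0(x))\,h(x,y)\,dx\,dy\Big|\le\frac{\sqrt w}\sigma\|a\|_{\mathbf L^2}\|h\| .
$$
Also $\|m_Q^\perp\|\le K^{-2}\le p^{-1/2}$. Lemma B.3 therefore gives $\int H\,ds\le CK^3w/\sigma^2$, for every fixed set $A_Q$ and all values of the other amplitudes.

By (a), $A_Q$ is a function of a statistic covered by the induction hypothesis for $I^-$ and $N'$. Lemma B.4 gives
$$
\mathbb E_{N'}H\le\frac{CK^3w}{\sigma^2\delta_{\ell-1}} .
$$
Since $\delta_{\ell-1}\le w$, the right side of (8) is at most $CK^6\rho_\ell/(\sigma^2\delta_{\ell-1})$. By (6), this is at most $CK^{-1}\delta_\ell^{-2}\le\delta_\ell^{-2}$. ∎

### B.4 Main proof

Let $Q$ be a cell of the edge row over the plateau of an interval $I$ of level $L$, and take $N=Q^*$. The output $\tilde f$ of the protocol on $Q$ is a function of the statistic $O$ of Proposition B.5. Let $H$ be the indicator of the event
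$$
\|\tilde f-f_\theta\|^2_{\mathbf L^2(Q)}\le w\delta_L/32 .
$$
Two values $s$ and $s'$ of $\theta_I$ give images whose squared distance on $Q$ is $w|s-s'|$. Hence $\int H\,d\theta_I\le\delta_L/8$, and Lemma B.4 gives $\mathbb E_NH\le1/4$.

The total variation distance between $\mathbb P_N$ and $\mathbb P_\emptyset$ is at most $3K^{-2}$. So $\mathbb E_\emptyset H\le1/2$, and the mean error on $Q$ is at least $w\delta_L/64$. There are $2^{1-L}/w$ such cells. It follows that
$$
\mathcal R(\tilde f)\ge2^{-L-5}K^{-7}\sigma^{e_L}\ge K^{-8}\sigma^{e_L}.
$$

Now consider a network, and replace its size $B$ by a power of two between $2^LB$ and $2^{L+1}B$. If $B^{120}\le1/\sigma$, then Lemma B.1 applies with $K=B^{50}$ and the above $w$. Since $\sigma^{e_L}\ge\varepsilon\ge2^{-B}$, we get
$$
\mathcal R(\hat f)\ge\tfrac12B^{-400}\sigma^{e_L}-2^{-B^2}\ge B^{-401}\sigma^{e_L}.
$$
If $B^{120}>1/\sigma$, the last quantity is below $\sigma^4$. The bound then holds for every estimator, because testing between the constant images $0$ and $\sigma$ gives $\mathcal R\ge c\sigma^2$. ∎

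## Appendix C. Proof of Theorem 3.4

The first layer gives a pointwise estimator. The second fits a line to each visible piece of edge, and the following ones refine it. We analyse these steps and then implement them in both architectures.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, $M$ and $\lambda$. All estimates are uniform in the layer index. By (3), we may assume that $L\le2\log|\log\sigma|$, since any further layers can copy their input. Set
$$
\tau=\sigma\sqrt{\log d},\quad r_\ell=[\tau^{e_\ell/\alpha}]_2,\quad r=r_2,\quad r_\infty=\tau^{2/(\alpha+1)},\quad\kappa=\tau/r,\quad a_0=\tau/r_\infty .
$$
Since $1<\alpha\le2$, we have
$$
r_\infty=o(r),\quad\kappa=o(a_0),\quad r^2\le r^\alpha\le\tau,\quad\tau r\le\tau^2/r\le a_0\tau=\tau^{e_\infty}. \tag{9}
$$
In this appendix, a *square* is a dyadic square of side $r$. Its *centre* is a fixed pixel adjacent to its midpoint.

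### C.1 First layer

For dyadic $t\in[\tau,\tau^{1/3}]$, compute
$$
g*\phi_t,\qquad G_t=g*(\nabla\phi)_t,\qquad Z_t=g*\psi_t .
$$
These values, the values of $g$ and all later summands are rounded to multiples of $\varepsilon^{10}$. The rounding errors are negligible in every estimate below.

For $t\le r$, fix a square lattice of pixels with spacing $t/2$. A lattice point $v$ is *selected* if $|G_t(v)|\ge C_1\tau/t$, where $C_1$ is a large constant.

**Noise bounds.** With probability at least $1-C\sigma^2$, the following hold simultaneously.

1. For each of the four filters $\chi$, each scale and each pixel, $|\sigma W*\chi_t|\lesssim\tau/t$.
2. If $S$ is the union of the pixels whose centres lie in a parallelogram of diameter at most $1/2$, then $|\langle\sigma W,\mathbf 1_S\rangle|\lesssim\tau|S|^{1/2}$.
3. If a square contains $N$ selected points at the scale $t$, the sum of $\sigma W*\psi_t$ over them is $O(\sqrt N\tau/t)$.
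4. No value rounded in the first layer lies within $\varepsilon^{20}$ of a discontinuity of the rounding map.

Items 1 and 2 are union bounds over $d^{O(1)}$ Gaussian variables. For item 3, split the lattice into $32^2$ sublattices, on each of which the filters have disjoint pixel supports. At a given pixel, $G_t$ and $Z_t$ are independent, because one filter is odd and the other is even. Given the selections on a sublattice, its sum is therefore centred Gaussian, with a variance of at most $C\sigma^2/t^2$ per selected point. A union bound concludes. For item 4, each of the $O(d\log d)$ values is Gaussian with a standard deviation of at least $c\sigma$, so it fails with probability $O(\varepsilon^{10})$.

All outputs will lie in $[-1,1]$, so the complementary event contributes $O(\sigma^2)$ to the error. From now on we assume items 1–4.

**A pointwise estimator.** We use the interval form [9] of Lepski's rule [17]. Starting from $[-1,1]$, intersect the intervals $g*\phi_t(u)+[-C\tau/t,C\tau/t]$ in order of increasing $t$. Let $\hat f_1(u)$ be the midpoint of the last non-empty intersection.

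Let $u$ be any point, and suppose that $|f*\phi_t(u)-f(u)|\le M\tau/t$ for all $t\le t_*$, where $t_*\le\tau^{1/3}$. Discretisation changes $f*\phi_t$ by $O(\varepsilon/t)$. For $C$ large, the intervals of the pixel containing $u$ thus contain $f(u)$ up to the scale $t_*$, and $|\hat f_1(u)-f(u)|\lesssim\min(1,\tau/t_*)$.

Since $\phi$ is even, we may take $t_*=\min(\operatorname{dist}(u,\Gamma),\tau^{1/(\alpha+1)})$. We may also take $t_*=\min(r,\tau/\operatorname{osc}_{D(u,r)}f)$. Hence
$$
|\hat f_1(u)-f(u)|\lesssim\min\Big(1,\frac\tau{\operatorname{dist}(u,\Gamma)}\Big)+\tau^{e_\infty/2},\qquad|\hat f_1(u)-f(u)|\lesssim\operatorname{osc}_{D(u,r)}f+\kappa . \tag{10}
$$
The $h$-neighbourhood of $\Gamma$ has an area $O(h)$, so $\|\hat f_1-f\|^2\lesssim\tau$. This is the bound for $L=1$.

### C.2 Second layer

Each square sends the following data to all pixels within a distance $30r$: the first-layer values at its centre and, for each $t\le r$, the sums of $1$, $v$ and $Z_t(v)$ over its selected points. Every pixel within $10r$ of the centre $c$ of a square $Q$ can then make the computations below for $Q$.

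**Local model.** Call $Q$ *regular* if $\operatorname{dist}(c,J)\ge200Mr$. Only $O(1)$ squares are not regular. The network does not need to know which ones.

Suppose that $Q$ is regular and that the point $p\in\Gamma$ nearest to $c$ satisfies $|p-c|\le4r$. On $D(c,40r)$, the image is within $O(r)$ of a constant $b$ on one side of $\Gamma$, and of $b+a$ on the other, with $0\le a\le2$. Let $s(u)=n\cdot(u-p)$ be the signed distance to the tangent at $p$, oriented towards the value $b+a$. Put $f^\flat=b+a\mathbf 1_{s>0}$.

In this disc, the edge stays in a strip $|s|\lesssim r^\alpha$. For each filter $\chi$, for $t\le8r$ and $|v-c|\le25r$, and provided that the filter support stays in the disc,
$$
|(P_{\mathbf V}f-f^\flat)*\chi_t(v)|\lesssim r+\frac{ar^\alpha+\varepsilon}t,\qquad|(g-f^\flat)*\chi_t(v)|\lesssim\frac\tau t . \tag{11}
$$

**Contrast and direction.** Let $\hat b$ and $\hat b+\hat a$ be the minimum and maximum of $g*\phi_r$ over the centres within $10r$ of $c$. Let $\hat n=G_{8r}(c)/|G_{8r}(c)|$. The square is declared *inactive* unless
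$$
|G_{4r}(c)|\ge a_0\qquad\text{and}\qquad a_0\le\hat a\le3. \tag{12}
$$

If $\Gamma$ avoids $D(c,4r)$, then $|G_{4r}(c)|\lesssim\kappa$ and (12) fails. A regular square satisfying (12) thus has the above local model.

In this model, on each side of the tangent, one of the centres used is at a distance greater than $r$ from it. By (11), $|\hat a-a|+|\hat b-b|\lesssim\kappa$. If (12) holds, then $\hat a\asymp a$, and (4) and (11) give $|\hat n-n|\lesssim\kappa/a$. If (12) fails although $|p-c|\le2r$, they give $a\lesssim a_0$.

**Fitting a line.** Assume (12), and let $t$ be the least dyadic number with $\hat at\ge C_2\tau$. Then $t\lesssim r_\infty=o(r)$. Choose $C_1$ and then $C_2$ large enough. If $Q$ is regular, (4) and (11) show that near $c$ every selected point has $|s(v)|\le t$, and every lattice point with $|s(v)|\le t/2$ is selected. At selected points, $Z_t$ measures the signed distance to the edge, as in zero-crossing detection [19].

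Choose two squares within $10r$ of $c$, each with at least $r/(10t)$ selected points, such that the centroids $\bar v_1$ and $\bar v_2$ of these points are at least $r$ apart. Such squares exist if $Q$ is regular. Indeed, consider the two segments of the tangent of length $r$ centred at a distance $5r$ from $p$. Each has at least $r/t$ selected points within a distance $t/2$, which lie in at most nine squares.

Let $\bar Z_i$ be the mean of $Z_t$ over the selected points of the $i$-th square, and put
$$
p_i=\bar v_i-\frac{t\bar Z_i}{\hat a}\,\hat n .
$$
The square $Q$ is *active* if (12) holds, this construction gives two distinct points, and the line through them passes within $5r$ of $c$. Otherwise it is inactive.

Suppose that $Q$ is regular. Since $rt+\varepsilon+\kappa t\lesssim\tau\sqrt{t/r}$, equations (4) and (11) and noise bound 3 give
$$
t\bar Z_i=a\,s(\bar v_i)+O\big(ar^\alpha+\tau\sqrt{t/r}\big).
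$$
Together with the bounds on $\hat a$ and $\hat n$, this yields
$$
|p_i-\bar v_i|\lesssim t,\qquad|s(p_i)|\lesssim r^\alpha+\frac\tau a\sqrt{\frac tr}. \tag{13}
$$
In particular, every regular square satisfying (12) is active.

For an active square, take orthonormal coordinates $(x,y)$ in which the fitted line is $y=0$, the centre $c$ has $x=0$, and $y$ increases along $\hat n$. Define
$$
\Delta_\ell=\hat a^{-2+2^{1-\ell}}\,\tau^{e_\ell}.
$$
By (1), $\Delta_{\ell+1}=\Delta_1(\Delta_\ell/\tau^{e_{\ell+1}/\alpha})^{1/2}$. Since $\Delta_1=\tau/\hat a\le r_\infty$, an induction gives $\Delta_\ell\le\Delta_1$. Moreover,
$$
\Delta_{\ell+1}\asymp\Delta_1\sqrt{\Delta_\ell/r_{\ell+1}},\qquad r_\ell^\alpha\lesssim\Delta_\ell,\qquad\hat a^2\Delta_\ell\lesssim\tau^{e_\ell}. \tag{14}
$$
If $Q$ is regular and active, (13) shows that in the rectangle $|x|\le2r$, $|y|\le10r$ the edge is a graph $y=\gamma(x)$ with $|\gamma|\lesssim\Delta_2$. The Hölder constant of $\gamma'$ is $O(1)$. We set $\hat\gamma_2=0$.

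### C.3 Following layers

For each active square, we build a function $\hat\gamma_\ell$ on $[-r,r)$ which is affine on the dyadic intervals of length $r_\ell$. We show that for a large constant $C_3$, every regular active square satisfies
$$
|\hat\gamma_\ell-\gamma|\le C_3\Delta_\ell . \tag{15}
$$
This holds for $\ell=2$. Assume it for some $\ell\ge2$.

Let $I$ be a dyadic interval of length $r_{\ell+1}$. Its *team* is the set of pixels with $x\in I$ and $|y|\le3C_3\Delta_1$. Teams are nested, so all members know $\hat\gamma_\ell$ on $I$. For each half $I'$ of $I$, let $S$ be the union of the members with $x\in I'$ and $|y-\hat\gamma_\ell(x)|\le C_3\Delta_\ell$. Layer $\ell+1$ gives the team the two numbers
$$
\nu_{I'}=\frac1{\hat a|I'|}\int_S\big(g-\hat b-\hat a/2\big).
$$
On $I$, define $\hat\gamma_{\ell+1}$ as the affine function such that $\hat\gamma_\ell-\hat\gamma_{\ell+1}$ has mean $\nu_{I'}$ on each half. Recovering a discontinuity from an integral in this way is the principle of Harten's subcell resolution [11].

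By (15), the parallelogram $\{x\in I',\ |y-\hat\gamma_\ell(x)|\le C_3\Delta_\ell\}$ contains the edge over $I'$, and lies in the rectangle of the team. On it, $f-\hat b-\hat a/2$ equals $a/2+O(\kappa)$ above the edge and $-a/2+O(\kappa)$ below. The integral of this function is thus
$$
a\int_{I'}(\hat\gamma_\ell-\gamma)\,dx+O(C_3\kappa\Delta_\ell|I'|).
$$
The parallelogram differs from $S$ by an area $O(C_3\varepsilon r_{\ell+1})$. With noise bound 2, we get
$$
\Big|\nu_{I'}-\frac1{|I'|}\int_{I'}(\hat\gamma_\ell-\gamma)\,dx\Big|\lesssim C_3\frac{\Delta_1\Delta_\ell}r+C_3\varepsilon+\Delta_1\sqrt{\frac{C_3\Delta_\ell}{r_{\ell+1}}},
$$
with a constant independent of $C_3$.

By (9) and (14), the first two terms are $o(\Delta_{\ell+1})$, and the third is $O(\sqrt{C_3}\,\Delta_{\ell+1})$. On $I$, the function $\gamma$ is within $O(r_{\ell+1}^\alpha)$ of an affine function. An affine function on $I$ is bounded by twice the largest absolute value of its two half means. For $\sigma$ small, we conclude that
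$$
|\hat\gamma_{\ell+1}-\gamma|\le C\big(1+\sqrt{C_3}\big)\Delta_{\ell+1}\le C_3\Delta_{\ell+1},
$$
provided that $C_3$ was chosen large enough. This proves (15), with a constant which does not grow with the depth.

### C.4 Output and error

On inactive squares, the output is $\hat f=\hat f_1$. On an active square, put $\tilde f=\hat b+\hat a\mathbf 1_{y>\hat\gamma_L(x)}$ at the pixels with $|y|\le3C_3\Delta_1$, and $\tilde f=\hat b+\hat a\mathbf 1_{y>0}$ at the others. The output $\hat f(u)$ is the projection of $\tilde f(u)$ on the interval
$$
[-1,1]\cap\Big[\hat f_1(u)-\frac{C_4\tau}{|y|+\tau},\ \hat f_1(u)+\frac{C_4\tau}{|y|+\tau}\Big]. \tag{16}
$$
This projection limits the error caused by a wrong line near a junction. The term $\tau^{e_\infty/2}$ of (10) contributes $O(\tau^{e_\infty})$ in total, and we omit it below.

**Regular active squares.** For $C_4$ large, the interval (16) contains all the values of $f$ on the pixel. This follows from the first bound of (10) when $|y|\ge3C_3\Delta_1$, since $|y|\le6r\le\tau^{1/(\alpha+1)}$. It follows from the second bound otherwise. The projection thus does not increase the error. By (14) and (15),
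$$
\int_Q|\hat f-f|^2\lesssim\kappa^2r^2+a^2\Delta_Lr\lesssim\tau^2+\tau^{e_L}r .
$$
There are $O(1/r)$ such squares. By (9), their total error is $O(\tau^{e_L})$.

**Regular inactive squares.** Either $\operatorname{dist}(c,\Gamma)>2r$ or $a\lesssim a_0$. In both cases, (10) gives $|\hat f-f|\lesssim\min(a_0,\tau/\operatorname{dist}(\cdot,\Gamma))$. The total error is $O(a_0\tau)=O(\tau^{e_\infty})$.

**Other squares.** For $h\le r$, the $h$-neighbourhood of $\Gamma$ has an area $O(hr)$ in a square. So (10) gives $\int_Q|\hat f_1-f|^2\lesssim\tau r$. By (16), $\int_Q|\hat f-\hat f_1|^2\lesssim\tau r$ as well. There are $O(1)$ such squares, and $\tau r\le\tau^{e_\infty}$.

Altogether, $\|\hat f-f\|^2\lesssim\tau^{e_L}$ whenever the noise bounds hold.

### C.5 Implementation

**Wavelet network.** After the first layer, the only spatial operation gives to each member of a team a sum over that team. In layer 2, the team of a square consists of the pixels within $30r$ of it.

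In layer $\ell$, the teams have a diameter of at most $D\asymp r_\ell$. They can be split into $O(1)$ classes, such that two teams of a class are more than $10D$ apart. It suffices to reduce the indices of $Q$ and $I$ modulo a large power of two.

Use separate channels for each class. Members write their summands, and other pixels write zero. Since $\phi$ is constant on $D(0,1/2)$, a convolution with $\phi_t$ for $3D\le t<6D$ gives each member exactly $\phi(0)\varepsilon^2t^{-2}$ times the sum. Each pixel stores its rounded first-layer values and the sums which it receives. This takes $O(\log d+L)$ channels. Multiplication by a fixed power of $\varepsilon$ brings the hidden values into $[-1,1]$.

It remains to check the Lipschitz condition. Restrict each pointwise map to the inputs which can occur under the noise bounds. Two such inputs with different outputs are at least $\varepsilon^C$ apart. In the first layer, this follows from noise bound 4. In later layers, the output depends only on the stored values and on the sums which are read, and these lie on grids of step at least $\varepsilon^C$.

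The restricted map is thus $2\varepsilon^{-C}$-Lipschitz. Extend each coordinate with the same constant by McShane's formula, and clip it to $[-1,1]$. This gives a wavelet network of size $O(\log d)$.

**U-Nets.** One pass computes team sums. The encoder adds the values of the four children of each dyadic square, up to a side between $D$ and $2D$. The decoder adds these sums over $3\times3$ blocks and copies the result down to the pixels. Pass $\ell-1$ thus performs layer $\ell$, for $\ell\ge3$.

The first pass performs both layers 1 and 2. Apply Lemma A.1 with a power of two $B_0\asymp\log d$. The encoder computes the normalised moments of $g$ of degree less than $B_0^4$ on all dyadic squares. Those of a parent are linear functions of those of its children.

The moments on squares of side $tB_0^{-6}$, in a neighbourhood of polylogarithmically many such squares, give the first-layer values at the scale $t$ with an error below $\varepsilon^{20}/2$. By noise bound 4, the rounded values are unchanged. The encoder therefore forms the summands of layer 2 at this level, and adds them on its way up.

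The decoder copies down the sums and these neighbourhoods of moments, from which each pixel computes $\hat f_1$. All the maps are compositions of linear maps and of maps which can be extended as above. The size is $|\log\sigma|^{O(1)}$. This completes the proof of Theorem 3.4. ∎

**Unknown regularity.** All the above estimates are uniform for $\alpha\in[\alpha_0,2]$. The classes $\Lambda^\alpha$ decrease with $\alpha$. By (1), $e_L(\alpha)$ is non-decreasing and Lipschitz in $\alpha$, uniformly in $L$.

Run the wavelet networks in parallel for $\alpha'$ in a grid of step $1/|\log\sigma|$ starting at $\alpha_0$, and round their outputs. One more layer computes all the distances $\|\hat f_{\alpha'}-\hat f_{\alpha''}\|^2$, with the filter $\phi*\mathbf 1_{[0,1]^2}$, whose periodisation is constant. Following [17], select the largest $\alpha'$ such that
$$
\|\hat f_{\alpha'}-\hat f_{\alpha''}\|^2\le C\tau^{e_L(\alpha'')}\qquad\text{for all }\alpha''\le\alpha' .
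$$
For $C$ large, and under the noise bounds, the largest grid point $\alpha_-\le\alpha$ passes this test. The triangle inequality then gives an error $O(\tau^{e_L(\alpha_-)})=O(\tau^{e_L(\alpha)})$. The noise bounds fail with total probability $O(\sigma^2|\log\sigma|)$, which is negligible.
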